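# Minimax Inference on Positive Spatial Dependence in the Logarithmic Spatial Heteroskedasticity Model with Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for the logarithmic spatial heteroskedasticity (log-SHE) model of Su, Zhu and Zhu (2023) takes the spatial weight matrix as known. This paper studies how far that requirement can be removed when one cross-section is observed without weights or locations. Consider the autoregressive version of the model with normal errors, a bounded exogenous term, and a spatial parameter $\rho\in[0,\rho_*]$, $\rho_*<1$. Let the unknown row-standardized matrix have column sums at most $\log n$ and row entropies at most $\log k$, where $k\ge2$ is an effective number of neighbors. We prove that the minimax rate for $\rho$ is $\min\{1,\log k/\log\log n\}$, so uniformly consistent estimation is possible if and only if $k=(\log n)^{o(1)}$. The rate is attained by a closed-form estimator that needs only Gaussian-type error tails. No polynomial rate is attainable even if each unit has at most four neighbors. Testing is much easier: when the regressors are observed and $k$ is at most a power of $\log n$, the minimax separation rate for $\rho=0$ is $k^{1/2}n^{-1/4}$.

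## 1 Introduction

Spatial data often show dependence in variance as well as in mean (see the survey of Otto et al. (2023)). Sato and Matsuda (2017) model this dependence by a spatial autoregression for the log-squared observations. Su, Zhu and Zhu (2023), hereafter SZZ, extend their model to the log-SHE model

$$Y_n=\operatorname{diag}(H_n)^{1/2}V_n,\qquad \log(H_n)=Z_n\gamma+\{I_n-\mathcal A_n(\rho)\}\log(Y_n^2).\tag{1}$$

Here $Y_n=(y_1,\dots,y_n)^\top$ is observed, $V_n=(v_1,\dots,v_n)^\top$ has i.i.d. entries, and $Z_n$ is a matrix of exogenous variables. The matrix $\mathcal A_n(\rho)$ is a function of the weight matrix $M_n=[m_{ij}]$. It equals $I_n-\rho M_n$, $(I_n-\rho M_n)^{-1}$ or $\operatorname{Exp}(\rho M_n)$ in the spatial autoregressive (SAR), moving average (SMA) and matrix exponential (SME) types, respectively.

The maximum likelihood estimator of SZZ uses two pieces of prior knowledge: the errors are normal, and $M_n$ is given. Their GMM estimator and tests dispense with the first. All of their procedures need the second, although $M_n$ is rarely known, and their own application selects it by BIC. This raises the question of what can be learned about $\rho$ if normality is kept and $M_n$ is dropped. One may expect that nothing can, because no spatial lag can then be computed.

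This paper answers the question in two parts. First, $\rho$ can be estimated consistently without $M_n$. For the SAR type with $0\le\rho\le\rho_*<1$, the estimator is

$$\hat\rho=1-\frac{\log\log n}{\max_i\log y_i^2-n^{-1}\sum_i\log y_i^2},\tag{2}$$

truncated to $[0,\rho_*]$. Suppose that the errors have Gaussian-type tails, the exogenous term is bounded, and $M_n$ has row entropies at most $\log k$ and column sums at most $\log n$. Then the mean absolute error of $\hat\rho$ is $O(\log k/\log\log n)$. Similar estimators exist for the SMA and SME types under positive dependence.

Second, we prove lower bounds for the SAR type. The main one shows that no estimator has a better rate than (2) over this class of matrices, even when the errors are exactly normal. Two further bounds treat matrices with a bounded number of neighbors. We also find the minimax separation rate for testing $\rho=0$ under normal errors, when $k$ is at most a power of $\log n$. With an effective number of $\log n$ neighbors, for instance, dependence of size nearly $n^{-1/4}$ can be detected, although its size cannot be estimated uniformly consistently.

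A separate literature treats unknown weights in models for the mean. Lam and Souza (2020), Jung and Liu (2023) and de Paula, Rasul and Souza (2025) use panels, and Lewbel, Qu and Tang (2023) use many small observed groups. Li and Lunde (2026) study network-free inference for autoregressions on sparse graphons. Hayes and Levin (2024) give minimax bounds for peer effects on an observed network. We know of no earlier estimator or minimax bound for the spatial parameter of a spatial variance model when neither weights nor locations are observed.

Several of our tools are known. Weibull tail coefficients add when independent variables are multiplied (Arendarczyk and Dębicki, 2011), and (2) is based on a crude estimator of such a coefficient (cf. Girard, 2004). Lower bounds by moment matching are used by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2016). Lemma A.2 adapts the broken-sample calculation of Bai and Hsing (2005) and Jiao, Wu and Xu (2025). The main new tool is Lemma B.1, which makes moment matching applicable to a simultaneous system with hidden links.

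Section 2 specifies the model and studies its largest observation. Sections 3 and 4 treat estimation and testing, and Section 5 concludes. The proofs are in the appendices, and none of them relies on a result of SZZ.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the $L_p$-norm of a random variable, and $\mathrm{TV}$ for total variation distance. The entropy of a probability vector $p$ is $\operatorname{Ent}(p)=-\sum_jp_j\log p_j$. The positive constants $c$ and $C$ may change between lines and never depend on $n$ or $k$.

## 2 The log-SHE model with unknown weights

This section states the assumptions and then relates the largest observation to $\rho$.

### 2.1 Model specification

Put $x_i=\log y_i^2$, $x=(x_1,\dots,x_n)^\top$ and $\bar{\mathcal A}_n=\mathcal A_n(\rho)^{-1}$. Model (1) gives

$$x=\bar{\mathcal A}_n\{Z_n\gamma+\log(V_n^2)\}.\tag{3}$$

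Fix $\rho_*\in(0,1)$. We consider positive dependence, meaning that $\bar{\mathcal A}_n$ has non-negative entries. The parameter set is thus $\Theta=[0,\rho_*]$ for the SAR type and $\Theta=[-\rho_*,0]$ for the other two types. In each case

$$\bar{\mathcal A}_n=s(\rho)\sum_{l\ge0}\omega_lM_n^l,\qquad\sum_{l\ge0}\omega_l=1,\qquad 0\le s(\rho)\omega_l\le|\rho|^l.\tag{4}$$

The spatial multiplier $s(\rho)\ge1$ equals $1/(1-\rho)$, $1-\rho$ and $e^{-\rho}$ for the SAR, SMA and SME types, respectively.

Let $k\ge2$ be a real number, possibly depending on $n$. Fix $B\ge B_0$, where $B_0$ is a sufficiently large absolute constant.

**Assumption 1.** (i) $M_n$ is non-negative, with zero diagonal and unit row sums. (ii) Each row has entropy at most $\log k$. (iii) Each column sum is at most $\log n$.

**Assumption 2.** $Z_n$ is non-random and contains the intercept. Any two entries of $Z_n\gamma$ differ by at most $B$.

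**Assumption 3.** The $v_i$ are i.i.d. with $\mathrm Ev_i=0$, $\mathrm Ev_i^2=1$, $\mathrm E|\log v_i^2|\le B$, and
$$e^{-Bt}\le\mathrm P(v_i^2\ge t)\le Be^{-t/B}\qquad\text{for all }t\ge2.$$

Let $\mathcal M_n(k)$ be the class of matrices in Assumption 1. Part (ii) holds if each row has at most $k$ non-zero entries, so $k$ is an effective number of neighbors. Part (iii) excludes dominant units.

For some fixed $k$ and all large $n$, this class contains the matrices in Assumptions 1 and 2(i)–(ii) of SZZ. There the units are separated points of a Euclidean space, and the weights decay as a power of distance that exceeds the dimension. The $l$-th largest entry of any row or column is then $O(l^{-1-c})$, so entropies and column sums are bounded.

Assumption 2 allows a Durbin term $M_nX_n\beta_m$ with bounded $X_n$. This term is unobserved when $M_n$ is unknown, but our estimator does not use $Z_n$.

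Let $\mathcal V(B)$ be the class of error laws in Assumption 3, and let $\mathcal V_N$ consist of the standard normal law alone. Since $B_0$ is large, $\mathcal V_N\subset\mathcal V(B)$.

### 2.2 The largest observation

Let $\bar x=n^{-1}\sum_ix_i$.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $\rho\in\Theta$. For each of the three types and all $n\ge n_0$,*
$$\mathrm E\Big|\max_ix_i-\bar x-s(\rho)\log\log n\Big|\le C\log k,$$
*where $n_0$ and $C$ depend only on $\rho_*$ and $B$.*

The leading term does not involve $M_n$. To see why, write the random part of $x_i$ as $s(\rho)\sum_jp_{ij}\log v_j^2$, where $p_i=(p_{ij})_j$ is a probability vector. Under Gaussian-type tails, some unit $i$ has $v_j^2$ of order $p_{ij}\log n$ for all of its influential $j$ at once. For that unit the sum is close to $\log\log n-\operatorname{Ent}(p_i)$.

## 3 Estimation

We first give the estimator and then show that its rate cannot be improved.

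### 3.1 Estimation without weights

Let $\hat s$ be the point of the interval $s(\Theta)$ nearest to $(\max_ix_i-\bar x)/\log\log n$, and put $\hat\rho=s^{-1}(\hat s)$. For the SAR type this is (2). Define
$$\psi_n(k)=\min\Big\{1,\frac{\log k}{\log\log n}\Big\}.$$

**Theorem 1.** *Under the conditions of Proposition 1, $\mathrm E|\hat\rho-\rho|\le C\psi_n(k)$ for all $n\ge n_0$.*

### 3.2 The minimax rate

For a class $\mathcal M$ of weight matrices and a class $\mathcal V$ of error laws, define
$$\mathfrak R_n(\mathcal M,\mathcal V)=\inf_{\check\rho}\,\sup\,\mathrm E|\check\rho-\rho|$$
in the SAR-type model. The design $Z_n$ is fixed and contains the intercept. The infimum is over all estimators based on $(Y_n,Z_n)$. The supremum is over $\rho\in[0,\rho_*]$, $M_n\in\mathcal M$, error laws in $\mathcal V$, and $\gamma$ satisfying Assumption 2.

Our main result is the following.

**Theorem 2.** *There are $c$, $C$ and $n_0$, depending only on $\rho_*$ and $B$, such that for all $n\ge n_0$ and $k\ge2$,*
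$$c\,\psi_n(k)\le\mathfrak R_n(\mathcal M_n(k),\mathcal V_N)\le\mathfrak R_n(\mathcal M_n(k),\mathcal V(B))\le C\,\psi_n(k).$$
*Hence a uniformly consistent estimator over either class exists if and only if $k=(\log n)^{o(1)}$.*

The proof shows that the lower bound survives all of the following restrictions together, with $c$ and $n_0$ depending on the interval in (a):

(a) $\rho$ lies in a given non-degenerate subinterval of $[0,\rho_*]$.

(b) $Z_n\gamma$ is known to equal $-\mathrm E(\log v_i^2)1_n$.

(c) Each row has at most $(\log n)^{11}$ non-zero entries, and each column sum is at most 8.

(d) The position of every weight larger than $(\log n)^{-2}$ is disclosed.

The proof hides a mass $g$ of each row of $\rho M_n$ in weak links. A few other weak links are adjusted to cancel its effect on the first $\log n$ cumulants. Only a power of $\log n$ links is needed, so the cost in entropy is of order $g\log\log n$. This is the source of the rate.

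### 3.3 A bounded number of neighbors

The matrices used for Theorem 2 have a growing number of non-zero entries per row. Bounding this number does not restore a polynomial rate.

Let $\mathcal M_n^{(4)}$ consist of the matrices in $\mathcal M_n(4)$ with at most four non-zero entries per row. For even $n$, let $\mathcal M_n^{\rm pair}$ consist of the adjacency matrices of perfect matchings. These are the one-nearest-neighbor matrices of units located in well-separated pairs.

**Theorem 3.** *(i) For every $\kappa>0$, $n^\kappa\,\mathfrak R_n(\mathcal M_n^{(4)},\mathcal V_N)\to\infty$.*

*(ii) For all large even $n$,*
$$\frac c{\log\log n}\le\mathfrak R_n(\mathcal M_n^{\rm pair},\mathcal V(B))\le\frac C{\log\log n}.$$

Thus, when only the type of the error tails is known, $\hat\rho$ is rate-optimal already for pairs. For exactly normal errors and at most four neighbors, Theorems 1 and 3(i) leave a gap that we do not close.

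## 4 Testing

Consider $H_0:\rho=0$ under normal errors. Suppose that $Z_n$ is observed and non-random, has a fixed number $K$ of columns, and contains the intercept. No bound on $Z_n\gamma$ is needed here.

Let $\Pi$ be the orthogonal projection onto the complement of the column space of $Z_n$. Since $\operatorname{Var}(\log v_i^2)=\pi^2/2$, define
$$\hat\xi=\sqrt{\frac{2n}{3\pi^4}}\Big(\frac{x^\top\Pi x}n-\frac{\pi^2}2\Big).$$
At level $\tau\in(0,1)$, reject $H_0$ when $\hat\xi$ exceeds the upper $\tau$-quantile of $N(0,1)$.

**Theorem 4.** *In this setting, let $2\le k\le(\log n)^\kappa$ for a fixed $\kappa$, and let $0<\rho_n\le\rho_*$.*

*(i) Under $H_0$, $\hat\xi\xrightarrow{d}N(0,1)$.*

*(ii) If $\rho_nn^{1/4}k^{-1/2}\to\infty$, then for each of the three types the power tends to one, uniformly over $\gamma$, $M_n\in\mathcal M_n(k)$ and $\rho\in\Theta$ with $|\rho|\ge\rho_n$.*

*(iii) If $\rho_nn^{1/4}k^{-1/2}\to0$, then for the SAR type every test of size $\tau+o(1)$ based on $(Y_n,Z_n)$ has power at most $\tau+o(1)$ at $\rho=\rho_n$, for some $\gamma$ and some $M_n\in\mathcal M_n(k)$.*

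Unlike $\hat\rho$, this test depends on exact normality, because it attributes any excess dispersion of $\log y_i^2$ to spatial dependence.

## 5 Concluding remarks

Under positive dependence and Gaussian-type tails, the spatial parameter of the log-SHE model is also a tail parameter. Knowledge of the weight matrix is therefore unnecessary for consistency over $\mathcal M_n(k)$ with fixed $k$. Losing that knowledge is nevertheless very costly, since the best possible rate in the SAR type is $1/\log\log n$. As $\log\log n<2$ at $n=1000$, estimator (2) serves to locate this limit and is not a practical substitute for the methods of SZZ.

Several questions remain open. We have not treated negative dependence, lower bounds for the SMA and SME types, or the exact rate in Theorem 3(i). Moreover, our lower bounds assume that locations are unobserved, and the matrices constructed for normal errors need not obey a distance-decay condition. Observed locations combined with such a condition may permit faster rates.

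## Appendix A: Two auxiliary lemmas

The first lemma constructs two sets of small weights that have different totals but equal higher power sums.

**Lemma A.1.** *Let $R\ge100$ be an integer, $\eta=R^{-5/2}$, $L_0=R^{10}$ and $g\in(0,1]$. There exist $b,\tilde b\in[0,\eta]^R$ such that*
$$\sum_l\tilde b_l=\sum_lb_l,\qquad\sum_l\tilde b_l^{\,r}=\sum_lb_l^r+L_0(g/L_0)^r\quad(2\le r\le R).$$

**Proof.** For a polynomial $\phi$, put
$$\mathcal L(\phi)=L_0\{\phi(g/L_0)-\phi(0)-\phi'(0)g/L_0\}.$$
It suffices to arrange that $\sum_l\{\phi(\tilde b_l)-\phi(b_l)\}=\mathcal L(\phi)$ whenever $\deg\phi\le R$. This is automatic for constants. We therefore check it for $\phi_r(z)=T_r(2z/\eta-1)$, $1\le r\le R$, where $T_r$ is the Chebyshev polynomial. Since $g/L_0\le\eta$ and $|T_r''|\le r^4/3$ on $[-1,1]$,
$$|\mathcal L(\phi_r)|\le\frac1{2L_0}\cdot\frac{4R^4}{3\eta^2}\le\frac1R.$$
So the vector $d=(\mathcal L(\phi_r)/r)_{r\le R}$ satisfies $|d|\le2/R$.

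Let $\theta_l=(l-1/2)\pi/R$, and for $t\in\mathbb R^R$ set
$$b_l=\eta(1+\cos\theta_l)/2,\qquad\tilde b_l=\eta\{1+\cos(\theta_l+t_l)\}/2.$$
The required equations become
$$r^{-1}\sum_l\{\cos r(\theta_l+t_l)-\cos r\theta_l\}=d_r,\qquad1\le r\le R.$$
By Taylor's theorem they read $-\Sigma t+\mathcal E(t)=d$, where $\Sigma=[\sin r\theta_l]_{r,l}$ and $|\mathcal E_r(t)|\le r|t|^2/2$.

The rows of $\Sigma$ are orthogonal, with squared length $R/2$ for $r<R$ and $R$ for $r=R$. Hence, for $|t|\le1/R$,
$$|\Sigma^{-1}\{\mathcal E(t)-d\}|\le\sqrt{\frac2R}\Big(\frac{R^{3/2}}{2R^2}+\frac2R\Big)\le\frac1R.$$
Brouwer's fixed point theorem gives a solution. ∎

The second lemma is a version for perfect matchings of the second-moment calculation of Bai and Hsing (2005).

**Lemma A.2.** *Let $p$ be a symmetric bivariate density with marginal $q$, and suppose $\mathcal I=\iint p^2/(q\otimes q)-1<1$. Divide $n=2N$ coordinates into pairs uniformly at random, and draw the pairs independently from $p$. The resulting law $P$ satisfies $\chi^2(P,q^{\otimes n})\le\mathcal I/(1-\mathcal I)$.*

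**Proof.** The kernel $p/(q\otimes q)$ defines a self-adjoint Hilbert–Schmidt operator on $L_2(q)$. It has eigenvalue 1 on constants, and its other eigenvalues satisfy $\sum_j\lambda_j^2=\mathcal I$.

The quantity $1+\chi^2$ is an average over two independent matchings. Their union consists of even cycles, where a doubled edge counts as a cycle of length two. A cycle of length $2m$ contributes the factor $1+\sum_j\lambda_j^{2m}\le1+\mathcal I^m$.

Any $m$ pairs of the first matching can be joined into one cycle in $2^{m-1}(m-1)!$ ways. There are $N!2^Nc_N$ matchings in all, where $c_j=4^{-j}\binom{2j}j$ is the coefficient of $z^j$ in $(1-z)^{-1/2}$. The exponential formula gives
$$1+\chi^2\le\frac1{c_N}[z^N]\exp\Big\{\sum_{m\ge1}\frac{(1+\mathcal I^m)z^m}{2m}\Big\}=\sum_{j=0}^N\frac{c_jc_{N-j}}{c_N}\mathcal I^j.$$
Finally, $c_jc_{N-j}\le c_N$ by Vandermonde's identity. ∎

## Appendix B: A model with hidden links

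This appendix constructs the priors used for normal errors and bounds the distance between the resulting mixtures. Fix $a\in[0,1)$ and $n\ge8$. Constants depend only on $a$.

**The prior.** Divide the first $2\lfloor n/2\rfloor$ units into fixed pairs, and let $i^*$ be the partner of $i$. If $n$ is odd, put $n^*=1$. Let $S$ have ones at the positions $(i,i^*)$ and zeros elsewhere.

A *profile* is a random vector $w\in[0,\infty)^L$, $L\le n/4$, that takes finitely many values and has a non-random coordinate sum $\delta\le(1-a)/2$. Given a profile, generate the rows of a matrix $W$ independently. For row $i$:

1. Draw a copy of $w$.
2. Draw a uniformly random ordered list of $L$ distinct pairs not containing $i$, and a uniformly random unit from each.
3. Give these units the weights $w_1,\dots,w_L$.

Put
$$\rho=a+\delta,\qquad M_n=(aS+W)/\rho,\qquad Z_n\gamma=-\mathrm E(\log v_i^2)1_n.\tag{5}$$
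If $\rho=0$, the choice of $M_n$ is immaterial. Otherwise $M_n$ satisfies Assumption 1(i).

A column sum of $W/\rho$ is a sum of independent variables with total mean at most $n/(n-3)\le2$. If these variables lie in $[0,b_0]$, Chernoff's inequality gives
$$\mathrm P(\text{some column sum of }M_n\text{ exceeds }2+t)\le n(2e/t)^{t/b_0},\qquad t\ge6.\tag{6}$$
Taking $b_0=1$ shows that Assumption 1(iii) holds with probability $1-o(1)$. If $b_0\le(\log n)^{-2}$, all column sums are at most 8 with probability $1-o(1)$.

Let $\epsilon_i=\log v_i^2-\mathrm E\log v_i^2$, and denote its density by $f$. Under (5), $x=(aS+W)x+\epsilon$. The signs of the $y_i$ are independent fair signs, independent of $x$. The data may therefore be reduced to $u=(I_n-aS)x$.

For a paired unit $j$ we have $x_j=(u_j+au_{j^*})/(1-a^2)$. Consequently,
$$u=\Gamma u+\epsilon,\qquad\Gamma=W(I_n-aS)^{-1}.$$
The rows $\Gamma_i$ are independent and non-negative, and
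$$\Gamma_{ii}=0,\qquad\sum_j\Gamma_{ij}=\beta:=\frac\delta{1-a}\le\frac12,\qquad\mathrm E\Gamma_{ij}\le\frac\beta{n-3}.\tag{7}$$
Let $P_w$ be the law of $u$, averaged over $W$.

**The reference law.** Consider the distributional equation
$$U\overset d=\epsilon_1+\sum_lw_l\xi_l,\qquad\xi_l=\frac{U_{l1}+aU_{l2}}{1-a^2},\tag{8}$$
where the $U_{lj}$ are independent copies of $U$, and $\epsilon_1$, $w$ and these copies are independent. The right side defines a contraction with factor $\beta$ in every Wasserstein metric of order $p\ge1$ (the argument of Rösler, 1992). So (8) has a solution with mean zero and
$$\|U\|_p\le2\|\epsilon_1\|_p\le Cp.$$
Let $q$ be its density, and put $Q=q^{\otimes n}$.

Let $\tilde w$ be a second profile, with sum $\tilde\delta$ and possibly a different length. Using the same law for the $\xi_l$, independent of the profiles, define
$$\zeta=\sum_lw_l\xi_l,\qquad\tilde\zeta=\sum_l\tilde w_l\xi_l,\qquad\mu_p=\mathrm E|16\zeta|^p+\mathrm E|16\tilde\zeta|^p.$$
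Symmetrization, Khintchine's inequality and Minkowski's inequality give, for $p\ge2$,
$$\|\zeta\|_p\le Cp^{3/2}\max|w|,\qquad\|\tilde\zeta\|_p\le Cp^{3/2}\max|\tilde w|,\tag{9}$$
where the maxima are over the possible values of the profiles.

**Lemma B.1.** *If $\mathrm E\zeta^r=\mathrm E\tilde\zeta^r$ for $1\le r\le R$, then for every $p\ge2$,*
$$\mathrm{TV}(P_w,P_{\tilde w})\le C\big(\delta+\tilde\delta+\sqrt n\,\mu_{R+1}+\sqrt{n\mu_p}\big).$$

**Proof.** We may assume $n\mu_p\le1$. With $t=\exp(u+\mathrm E\log v_1^2)$,
$$f(u-z)=(t/2\pi)^{1/2}\exp(-z/2-te^{-z}/2),$$
which is entire in $z$. Define
$$F(u)=\sup_{z\in\mathbb C,\,|z|\le1/4}|f(u-z)|,\qquad f_-(u)=\inf_{z\in[-1/8,1/8]}f(u-z).$$
Since $e^{-1/4}\cos(1/4)>3/4$ and $e^{1/8}<5/4$, we have $F\le Ct^{1/2}e^{-3t/8}$ and $f_-\ge ct^{1/2}e^{-5t/8}$. Also $q(u)=\mathrm Ef(u-\zeta)\ge f_-(u)/2$, because $\mathrm P(|\zeta|>1/16)\le\mu_p\le1/2$. Thus
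$$\int F^2/q\le C\int_0^\infty t^{-1/2}e^{-t/8}\,dt\le C.\tag{10}$$

Let $\chi$ equal one on $[-1/16,1/16]$, vanish outside $[-1/8,1/8]$, and be linear in between. Put $f_\chi(u,z)=f(u-z)\chi(z)$. By Cauchy's estimate, for real $z,z_1,z_2$,
$$0\le f_\chi(u,z)\le F(u),\qquad|f_\chi(u,z_1)-f_\chi(u,z_2)|\le24F(u)|z_1-z_2|.\tag{11}$$
Set $q_\chi(u)=\mathrm Ef_\chi(u,\zeta)$ and $\tilde q_\chi(u)=\mathrm Ef_\chi(u,\tilde\zeta)$. We prove two claims below.

**Claim 1.** $\int(q_\chi-q)^2/q\le\mu_p$ and $\int(\tilde q_\chi-q_\chi)^2/q\le C\mu_{R+1}^2$.

**Claim 2.** With $\Delta=n\int(\tilde q_\chi-q)^2/q$, we have $\mathrm{TV}(P_{\tilde w},Q)\le C(\tilde\delta+\sqrt\Delta+n\mu_p)$.

Claim 2 also applies with $w$ in place of $\tilde w$. The lemma then follows from the triangle inequality. ∎

**Proof of Claim 1.** Since $0\le q-q_\chi\le q$, the first integral is at most $\int(q-q_\chi)=1-\mathrm E\chi(\zeta)\le\mu_p$.

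Write $f(u-z)=\sum_rf_r(u)z^r$. Cauchy's estimate gives $|f_r(u)|\le4^rF(u)$. For every real $z$,
$$\Big|f_\chi(u,z)-\sum_{r=0}^Rf_r(u)z^r\Big|\le3F(u)|16z|^{R+1}.$$
For $|z|\le1/16$, this follows by summing the tail of the series. For $|z|>1/16$, bound $f_\chi$ by $F$ and the $r$-th term by $4^{-r}F|16z|^{R+1}$.

The polynomial has the same expectation at $\zeta$ and $\tilde\zeta$. Hence $|\tilde q_\chi-q_\chi|\le3F\mu_{R+1}$, and (10) completes the proof. ∎

**Proof of Claim 2.** Here $\Gamma$ and $\beta$ are those of $\tilde w$, and $\mathrm E_\Gamma$ denotes averaging over $\Gamma$ with $u$ fixed.

*Step 1: a lower bound on the likelihood ratio.* Define
$$h_i=\frac{f_\chi(u_i,\Gamma_iu)}{q(u_i)},\qquad\ell_i=\mathrm E_\Gamma h_i,\qquad G_{ij}=\mathrm E_\Gamma(h_i\Gamma_{ij}).$$
Given $\Gamma$, the density of $u$ is $\det(I_n-\Gamma)\prod_if(u_i-\Gamma_iu)$, and the determinant is positive. A determinant is linear in each row, and the rows of $\Gamma$ are independent. Therefore
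$$\frac{dP_{\tilde w}}{dQ}\ge\mathrm E_\Gamma\Big\{\det(I_n-\Gamma)\prod_ih_i\Big\}=\det\{\operatorname{diag}(\ell)-G\}.\tag{12}$$

Suppose all $\ell_i\ge1/2$. Then $\bar G=\operatorname{diag}(\ell)^{-1}G$ is non-negative, with zero diagonal and row sums $\beta\le1/2$. Its eigenvalues have modulus at most $\beta$, and their squared moduli sum to at most $\|\bar G\|_F^2$ by Schur's inequality. Thus
$$-\log\det(I_n-\bar G)=\sum_{m\ge2}\frac{\operatorname{tr}\bar G^m}m\le\|\bar G\|_F^2\sum_{m\ge2}\frac{\beta^{m-2}}m\le4\|G\|_F^2.$$
Also $\log\ell_i\ge(\ell_i-1)-(\ell_i-1)^2$. So the right side of (12) is at least $e^{-\Lambda}$, where
$$\Lambda=\Big|\sum_i(\ell_i-1)\Big|+4\sum_i(\ell_i-1)^2+4\|G\|_F^2.$$
If some $\ell_i<1/2$, then $\Lambda\ge1$. In both cases $(1-dP_{\tilde w}/dQ)_+\le\Lambda$, so
$$\mathrm{TV}(P_{\tilde w},Q)\le\mathrm E_Q\Lambda.\tag{13}$$

*Step 2: the quadratic terms.* From now on $u\sim Q$. By (7) and (11), $G_{ij}\le\beta F(u_i)/\{(n-3)q(u_i)\}$. Then (10) gives $\mathrm E\|G\|_F^2\le C\tilde\delta^2$.

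Let $\mathrm E_j$ integrate out $u_j$, and put $D_j=\mathrm{Id}-\mathrm E_j$. For $j\ne i$, replacing $u_j$ by an independent copy $\bar u_j$ changes $\ell_i$ by at most
$$24\,\frac{F(u_i)}{q(u_i)}\,\frac\beta{n-3}\,|u_j-\bar u_j|.$$
It follows that
$$\|D_j\ell_i\|_2\le C\tilde\delta/n\qquad(j\ne i).\tag{14}$$

The hidden neighbors of $i$ lie in distinct pairs not containing $i$. So, for $\Gamma$ independent of $u$, the variable $\Gamma_iu$ has the law of $\tilde\zeta$ and is independent of $u_i$. This gives $\mathrm E(\ell_i\mid u_i)=\tilde q_\chi(u_i)/q(u_i)$. The Efron–Stein inequality, applied conditionally on $u_i$, and (14) yield
$$\sum_i\mathrm E(\ell_i-1)^2\le\Delta+\sum_i\sum_{j\ne i}\|D_j\ell_i\|_2^2\le\Delta+C\tilde\delta^2.\tag{15}$$

*Step 3: the linear term.* Write $\ell_i-1=D_i\ell_i+(\mathrm E_i\ell_i-1)$. Since $\Gamma_{ii}=0$, we have $\mathrm E_i\ell_i=\mathrm E_\Gamma\chi(\Gamma_iu)\le1$. Hence
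$$\sum_i\mathrm E|\mathrm E_i\ell_i-1|=n\{1-\mathrm E\chi(\tilde\zeta)\}\le n\mu_p.$$

The $D_j$ are commuting orthogonal projections on $L_2(Q)$. For $i\ne j$, therefore,
$$|\mathrm E(D_i\ell_i\cdot D_j\ell_j)|=|\mathrm E(D_iD_j\ell_i\cdot D_iD_j\ell_j)|\le\|D_j\ell_i\|_2\|D_i\ell_j\|_2\le C\tilde\delta^2/n^2.$$
Moreover $\|D_i\ell_i\|_2\le\|\ell_i-1\|_2$. With (15), this gives $\mathrm E(\sum_iD_i\ell_i)^2\le\Delta+C\tilde\delta^2$.

Substituting these bounds in (13) proves the claim when $\Delta\le1$. Otherwise the claim is trivial. ∎

## Appendix C: Proofs of the main results

The lower bounds for estimation use Le Cam's argument in the following form. Suppose two priors have fixed values of $\rho$ that differ by $g$, and each gives probability $1-o(1)$ to the model class. Suppose also that their mixtures are within total variation $1/2$. Conditioning the priors on the class changes this distance by $o(1)$. The two Bayes risks of any estimator then sum to at least $g\{1/2-o(1)\}$. So the minimax risk is at least $g/5$ for large $n$.

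**Proof of Proposition 1.** Let $[p_{ij}]=\sum_l\omega_lM_n^l$ and $X^*=\max_i\sum_jp_{ij}\log v_j^2$. The entries of $\bar{\mathcal A}_nZ_n\gamma$ differ by at most $s(\rho)B$, and $\mathrm E|n^{-1}\sum_{i,j}p_{ij}\log v_j^2|\le B$. By (3), it suffices to prove that $\mathrm E|X^*-\log\log n|\le C\log k$.

Since $X^*\le\log\max_jv_j^2$, Assumption 3 gives
$$\mathrm E(X^*-\log\log n)_+\le\mathrm E\max_jv_j^2/\log n\le C.$$

For the other direction, note that $p_i$ is the law of a Markov chain with transition matrix $M_n$, started at $i$ and stopped at an independent time with law $\omega$. The entropy of the endpoint is at most that of the time and the path together. As $\omega_l\le\rho_*^l$,
$$\operatorname{Ent}(p_i)\le\operatorname{Ent}(\omega)+\Big(\sum_ll\omega_l\Big)\log k\le C\log k=:H^*.$$

Put $T=\log n/(8B)$ and $\mathcal N_i=\{j:Tp_{ij}\ge1\}$, a set with at most $T$ elements. Choose $D=O(\log\log n)$ such that $\sum_{l>D}\omega_l\le1/(2T)$. If $j\in\mathcal N_i$, the $(i,j)$ entry of $\sum_{l\le D}\omega_lM_n^l$ is at least $1/(2T)$. The column sums of this matrix are at most $(\log n)^D$. So each $\mathcal N_i$ meets at most $2T^2(\log n)^D=n^{o(1)}$ of these sets. For large $n$, a greedy choice gives a list of at least $\sqrt n$ units whose sets $\mathcal N_i$ are disjoint.

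For the listed units, the events
$$E_i=\{v_j^2\ge2Tp_{ij}\text{ for all }j\in\mathcal N_i\}$$
are independent, and each has probability at least $e^{-2BT}=n^{-1/4}$. On $E_i$,
$$\sum_{j\in\mathcal N_i}p_{ij}\log v_j^2\ge\sum_jp_{ij}\log(Tp_{ij})\ge\log T-H^*,$$
because the terms of the middle sum with $j\notin\mathcal N_i$ are non-positive.

Condition on $E_i$ being the first event in the list that occurs. For $j\notin\mathcal N_i$, the variable $v_j$ then has either its original law or its law given some $E_m^c$ with $j\in\mathcal N_m$. In the latter case $\mathrm P(E_m^c)\ge\mathrm P(v_j^2<2)\ge1/2$. Hence the conditional mean of $|\log v_j^2|$ is at most $2B$.

The same bound holds for every $j$ given that no listed event occurs, and this has probability at most $\exp(-n^{1/4})$. Therefore
$$\mathrm E(\log T-H^*-X^*)_+\le2B+\exp(-n^{1/4})\log T\le C.$$
Since $\log T=\log\log n-\log(8B)$, the proof is complete. ∎

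**Proof of Theorem 1.** Projection onto $s(\Theta)$ does not increase the error, and $|s'|\ge1$ on $\Theta$. The result follows from Proposition 1 and $|\hat\rho-\rho|\le1$. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1. For the lower bound, take $a>0$ in the interior of the parameter interval. Put
$$R=\lceil\log n\rceil,\qquad g=c_0\psi_n(k),$$
where $c_0>0$ is a small constant. With $b$, $\tilde b$ and $L_0$ from Lemma A.1, use the non-random profiles
$$w=(b_1,\dots,b_R,\underbrace{g/L_0,\dots,g/L_0}_{L_0}),\qquad\tilde w=(\tilde b_1,\dots,\tilde b_R).$$
For large $n$, uniformly in $k\ge2$, their sums satisfy
$$\tilde\delta\le R^{-3/2}\le g,\qquad\delta=\tilde\delta+g\le2g.$$
For small $c_0$, both profiles are admissible and both values of $\rho$ in (5) lie in the parameter interval. These values differ by $g$.

We next check Assumption 1. Each row of $M_n$ has at most $1+R+R^{10}\le(\log n)^{11}$ non-zero entries. The hidden links carry a total weight $\lambda\le2g/a$, and merging coinciding links can only lower the entropy. So the entropy of a row is at most
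$$\operatorname{Ent}(\lambda,1-\lambda)+11\lambda\log\log n\le\tfrac12\log2+\frac{22c_0}a\log k\le\log k$$
for small $c_0$. The hidden weights are at most $R^{-5/2}/a\le(\log n)^{-2}$. By (6), all column sums are at most 8 with probability $1-o(1)$.

It remains to compare the mixtures. Both $\zeta$ and $\tilde\zeta$ have mean zero. Their cumulants of order $r\ge2$ equal that of $\xi_1$ multiplied by $\sum_lw_l^r$ and $\sum_l\tilde w_l^r$, respectively. By Lemma A.1, their first $R$ cumulants agree, and so do their first $R$ moments.

Both $|w|$ and $|\tilde w|$ are at most $2R^{-2}$. By (9),
$$\mu_{R+1}\le2(CR^{-1/2})^{R+1}\le n^{-2}$$
for large $n$. Lemma B.1 with $p=R+1$ now gives
$$\mathrm{TV}(P_w,P_{\tilde w})\le C(c_0+n^{-1/2})\le1/2$$
for small $c_0$ and large $n$. The minimax risk is therefore at least $g/5$. Both priors use the same matrix $S$, so restrictions (a)–(d) are respected. ∎

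**Proof of Theorem 3.** (i) Fix $a=\rho_*/2$ and an integer $R\ge\max\{2,4/\kappa\}$. Put $d(t)=(1-2t,t,t)$ for $t\in[0,1/2]$. Let $\xi_l^0$ be defined as in (8), with copies of $\epsilon_1$ in place of copies of $U$, and set
$$\phi_r(t)=\mathrm E\Big\{\sum_{l=1}^3d_l(t)\xi_l^0\Big\}^r.$$

For $r\ge2$, the $r$-th cumulant of $\epsilon_1$ is $(-1)^r(r-1)!\sum_{j\ge0}(j+1/2)^{-r}$. So the $r$-th cumulant of $\xi_1^0$ has sign $(-1)^r$, as does $(-2)^r+2$. The centered variable $-2\xi_1^0+\xi_2^0+\xi_3^0$ thus has positive cumulants, and hence positive moments, of all orders $r\ge2$. Its $r$-th moment is the coefficient of $t^r$ in $\phi_r$.

It follows that $\phi_0,\phi_2,\dots,\phi_R$ have distinct degrees and are linearly independent. Choose $t_1,\dots,t_R\in[0,1/2]$ such that $A_0=[\phi_r(t_j)]$ is invertible, with rows indexed by $r\in\{0,2,\dots,R\}$.

Let $\eta=n^{-\kappa/2}$, and let $w$ be uniform on the vectors $\eta d(t_j)$. Define $A_\eta$ as $A_0$, but with the variables $\xi_l$ that (8) gives for this profile. Since $\|\zeta\|_p=O(\eta)$ for fixed $p$, we have $A_\eta\to A_0$.

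For $\sigma>0$, put
$$\lambda=A_\eta^{-1}\operatorname{diag}\{(1+\sigma)^{-r}\}A_\eta1_R/R.$$
As $(\eta,\sigma)\to0$, $\lambda$ tends to $1_R/R$. So we can fix $\sigma>0$ such that $\lambda$ has positive entries for all large $n$. The row $r=0$ shows that these entries sum to one.

Let $\tilde w$ equal $(1+\sigma)\eta d(t_j)$ with probability $\lambda_j$. By construction, $\zeta$ and $\tilde\zeta$ have the same first $R$ moments. By (9), $\mu_{R+1}=O(\eta^{R+1})=O(n^{-2})$, so Lemma B.1 gives $\mathrm{TV}(P_w,P_{\tilde w})\to0$. By (6), both priors give probability $1-o(1)$ to $\mathcal M_n^{(4)}$. The minimax risk is thus at least $\sigma n^{-\kappa/2}/5$ for large $n$.

(ii) The upper bound follows from Theorem 1 with $k=2$. For the lower bound, first consider any density $\nu$ satisfying
$$c\,e^{-2\cosh z}\le\nu(z)\le Ce^{-0.9\cosh z},\qquad z\in\mathbb R,\tag{16}$$
with absolute constants. Let $U\sim\nu$ and $\alpha=\log\mathrm Ee^U$, and put $v=\pm e^{(U-\alpha)/2}$ with an independent fair sign.

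The upper bound in (16) bounds $|\alpha|$, $\mathrm E|U|$ and $\mathrm E\exp(0.4e^U)$. Integrating the lower bound over $[\alpha+\log t,\alpha+\log t+1]$ gives $\mathrm P(v^2\ge t)\ge e^{-Ct}$ for $t\ge2$. So the law of $v$ lies in $\mathcal V(B_0)$ for an absolute $B_0$. With intercept $\alpha$, the vector $(I_n-\rho M_n)x$ has i.i.d. entries with density $\nu$, and the signs carry no information.

Let $f_0(z)\propto e^{-\cosh z}$, $T=4\log\log n$ and $g=1/(11T)$. Under the first prior, take $\rho=g$, $\nu=f_0$ and a uniformly random matching. Each pair has density
$$(1-g^2)f_0(x_1-gx_2)f_0(x_2-gx_1).$$
Within a pair, $\max|x_i|$ is at most twice the larger absolute error. So a pair falls outside $[-T,T]^2$ with probability at most $Ce^{-\cosh(T/2)/2}=o(1/n)$. At a cost of $o(1)$ in total variation, we may replace the pair density by its conditional version $p_n$ on this square. Let $q_n$ be the marginal of $p_n$.

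On the square, $|gx_i|\le1/11$. Also $0.9\cosh z\le\cosh(z-t)\le1.1\cosh z$ whenever $|t|\le1/11$. Hence, on the square,
$$p_n(x_1,x_2)\le Ce^{-0.9(\cosh x_1+\cosh x_2)},\qquad ce^{-1.1\cosh x_1}\le q_n(x_1)\le Ce^{-0.9\cosh x_1}.$$
So $p_n^2/(q_n\otimes q_n)$ is dominated by $Ce^{-0.7(\cosh x_1+\cosh x_2)}$. Since $p_n\to f_0\otimes f_0$ and $q_n\to f_0$ pointwise, its integral tends to one. By Lemma A.2, the first mixture is within $o(1)$ of $q_n^{\otimes n}$.

Under the second prior, take $\rho=0$ and $\nu=(1-n^{-2})q_n+n^{-2}f_0$. This density satisfies (16) for large $n$, because $n^{-2}\ge e^{-\cosh z}$ when $|z|>T$. Also $\mathrm{TV}(\nu^{\otimes n},q_n^{\otimes n})\le1/n$. The minimax risk is therefore at least $g/5$ for large $n$. ∎

**Proof of Theorem 4.** (i) Under $H_0$, $x^\top\Pi x=\epsilon^\top\Pi\epsilon=\sum_i\epsilon_i^2+O_p(1)$. The second and fourth cumulants of $\epsilon_i$ are $\pi^2/2$ and $\pi^4$, so $\operatorname{Var}(\epsilon_i^2)=3\pi^4/2$. The central limit theorem gives the result.

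(ii) Write $x=\mathrm Ex+\bar{\mathcal A}_n\epsilon$. Let $\Pi_1$ project onto the orthogonal complement of $\mathrm Ex$ and the columns of $Z_n$. Then
$$x^\top\Pi x/n\ge J:=\epsilon^\top\bar{\mathcal A}_n^\top\Pi_1\bar{\mathcal A}_n\epsilon/n.$$

By Jensen's inequality, $\sum_jm_{ij}^2\ge\exp(\sum_jm_{ij}\log m_{ij})\ge1/k$. In all three types, $\bar{\mathcal A}_n\ge I_n+|\rho|M_n$ entrywise. Hence
$$n(1+\rho^2/k)\le\|\bar{\mathcal A}_n\|_F^2\le Cn.$$
Let $\lambda\in[1,Cn]$ be the squared spectral norm of $\bar{\mathcal A}_n$. The moment formulas for quadratic forms give
$$\mathrm EJ\ge\frac{\pi^2}2\Big\{1+\frac{\rho^2}k-\frac{(K+1)\lambda}n\Big\},\qquad\operatorname{Var}(J)\le\frac{C\lambda}n.$$
By Chebyshev's inequality, it suffices that $(\rho^2/k)/\sqrt{\lambda/n}\to\infty$ uniformly.

The squared spectral norm is at most the product of the largest row sum and the largest column sum. By (4),
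$$\lambda\le C\sum_{l\ge0}|\rho|^l\min\{(\log n)^l,n\}.$$
If $|\rho|\le1/(2\log n)$, then $\lambda\le C$, and the condition on $\rho_n$ gives the required divergence. Otherwise $\rho^2/k\ge(\log n)^{-\kappa-2}/4$, while splitting the sum at $l=\sqrt{\log n}$ gives $\lambda/n\le C\exp(-c\sqrt{\log n})$. The ratio again diverges.

(iii) Apply Appendix B with $a=0$ and $w=0$, which is the null model. Let $\tilde w$ have $\lfloor k\rfloor$ coordinates, each equal to $\rho_n/\lfloor k\rfloor$. By (6), the corresponding prior gives probability $1-o(1)$ to $\mathcal M_n(k)$.

We have $\tilde\delta=\rho_n\to0$ and $|\tilde w|^2=o(n^{-1/2})$. By (9), $\mu_2=o(n^{-1/2})$ and $\mu_4=o(n^{-1})$. Lemma B.1 with $R=1$ and $p=4$ gives $\mathrm{TV}(P_w,P_{\tilde w})\to0$. The average power of the test under this prior, conditioned on $\mathcal M_n(k)$, is therefore at most $\tau+o(1)$. ∎
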